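\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}\newcommand{\bM}{\mathbf M}\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}
\newcommand{\bV}{\mathbf V}\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Balanced Minibatches:\\ Stochastic Newton Rates for Arbitrary Convex Losses}
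\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a quadratic, a stochastic Newton method with blocks of size $\tau$ can ignore about $\tau$ of the largest eigenvalues of the Hessian, and pays only for the average of the others. When a separable convex term is added, as in the dual of a learning problem with a general loss, the rate proved by Qu, Richt\'arik, Tak\'a\v{c} and Fercoq is far weaker. They attributed this to their analysis. We show that the gap is real: for some Hessians, {\em every} fixed distribution of blocks is as slow as serial coordinate descent on some Lasso problem. We then close the gap by changing only the way blocks are drawn. With {\em balanced minibatches}, the proximal Newton step attains the exact rate that volume sampling has on smooth problems, for every Hessian and every separable convex term, using blocks about seven times as large. The method can be accelerated and tolerates linear constraints. It solves dense Lasso, box-constrained and kernel classification problems in $\tO(n^2\sqrt{\kappa_k}+nk^2)$ operations for any $k\le n^{2/3}$, where $\kappa_k$ is the average condition number left after deleting the top $k$ eigenvalues. Bounds of this kind were previously known for linear systems.
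\end{abstract}

\section{Introduction}

Dual coordinate ascent is a standard way to train regularized linear and kernel predictors \cite{SDCA}. Its parallel and accelerated versions \cite{PCDM,APPROX,APCG} handle any convex loss, but they model the Hessian by a diagonal matrix. A few dominant directions in the data are enough to slow them down.

Qu, Richt\'arik, Tak\'a\v{c} and Fercoq \cite{SDNA} proposed to use the whole principal submatrix of the Hessian on a random minibatch, and called the resulting dual method SDNA. For smooth objectives they proved a rate $\sigma_1$ that can exceed that of coordinate descent by orders of magnitude. For composite objectives, which is what nonquadratic losses produce, they obtained a much smaller rate $\sigma_1^{prox}$. They expected that a better proof would remove the difference \cite[Section 3.1]{SDNA}.

The smooth side is now well understood. Under volume sampling, $\sigma_1$ has a closed form in which the top of the spectrum plays almost no role \cite{RK,MDK}. This has led to solvers for linear systems whose cost is governed by the average of the spectral tail \cite{DY,DMY,DNRY,DS}.

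We know of no counterpart for composite problems. Block cubic Newton methods \cite{DR,SSCN} allow separable terms, but their global rates do not remove the top eigenvalues. Low-rank preconditioners \cite{NysADMM} remove them, but pay for the largest remaining eigenvalue instead of the average. Interior point methods \cite{LSZ,JKZ} ignore the spectrum and cost as much as matrix multiplication.

\subsection{Contributions}

{\bf No fixed sampling attains the Newton rate in general} (Theorem~\ref{thm:fail}). We give a Hessian for which the smooth method needs $O(1)$ passes to halve the error, while every distribution of blocks of the same size fails on some Lasso problem. There $\sigma_1^{prox}$ is sharp up to a constant. The expectation of \cite{SDNA} does hold, exactly and for every sampling, for quadratics whose Hessian is an M-matrix (Theorem~\ref{thm:mmatrix}).

Our main result is that {\bf an adaptive sampling attains the Newton rate for all Hessians and all separable convex terms} (Theorems~\ref{thm:rate} and~\ref{thm:main}). If volume sampling with expected block size $d$ has rate $\sigma$ on the smooth problem, our method has rate at least $\sigma$ on the composite problem with blocks of size at most $7d+1$. There is no logarithmic loss, and no smoothness or incoherence assumption. For every spectrum, the guarantee per step is optimal among all block selection rules up to logarithmic factors (Proposition~\ref{prop:opt}).

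{\bf The method can be accelerated} (Theorem~\ref{thm:acc}), and it extends to linearly constrained problems at the price of two extra coordinates per constraint. The resulting {\bf running time is $\tO(n^2\sqrt{\kappa_k}+nk^2)$} for $k\le n^{2/3}$ (Theorem~\ref{thm:time}). The first term improves on accelerated proximal gradient with a rank-$k$ preconditioner by a factor of up to $\sqrt{n/k}$.

The method predicts a step from a cheap model. It then draws a minibatch on which a reweighted copy of this step has, in the dominant directions, exactly its expected effect. Both halves have precedents. For problems with $r$ linear constraints, Tseng and Yun \cite{TY} split a predicted step into sign-consistent pieces on $r+1$ coordinates and keep the best piece; see also \cite{LS,NP}. Unbiased samples that satisfy linear equations come from survey sampling \cite{DT}. Controlling their variance by a random walk is a technique from discrepancy theory \cite{LM,LRR,Bansal}, and Lemmas~\ref{lem:bal} and~\ref{lem:fast} are adaptations of it. What is new is their use to replace the eigenvalue calculation behind $\sigma_1$ by an argument that survives a nonsmooth term.

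\subsection{Notation}

{\bf Vectors and matrices.} The entrywise product is $x\circ y$, and $\bD(v)$ is the diagonal matrix with diagonal $v$. We put $\|x\|_\bM^2=x^\top\bM x$ and $\|x\|_v=\|x\|_{\bD(v)}$. The eigenvalues of $\bM$ are $\nu_1(\bM)\ge\dots\ge\nu_n(\bM)$. For the Hessian bound $\bM$ we write $\nu_j=\nu_j(\bM)$ and
\begin{equation}\label{eq:kappa}
\kappa_k:=\frac{1}{n\nu_n}\sum_{j>k}\nu_j .
\end{equation}

{\bf Blocks.} For $S\subseteq[n]$, the vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. The principal submatrix on $S$ is $\bM_{SS}$, and $\bM_S^{-1}$ is its inverse padded with zeros. A {\em sampling} is a random subset of $[n]$. One {\em pass} is $n/\tau$ iterations with blocks of size $\tau$.

\section{Minimization with a Fixed Sampling}

We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\;F(x):=f(x)+\psi(x),\qquad \psi(x)=\sum_{i=1}^n\psi_i(x_i),
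\end{equation}
under the following standing assumptions.

\begin{assumption}[Curvature]\label{ass:f}
There are matrices $\bM\succ0$ and $\bG\succeq0$ such that, for all $x,h$,
\[
\tfrac12\|h\|_\bG^2\le f(x+h)-f(x)-\ve{\nabla f(x)}{h}\le\tfrac12\|h\|_\bM^2 .
\]
\end{assumption}

\begin{assumption}[Separable term]
Each $\psi_i:\R\to\R\cup\{+\infty\}$ is proper, closed and convex, and $F$ has a minimizer $x^*$.
\end{assumption}

Write $\Delta(x)=F(x)-F(x^*)$. All starting points have $\Delta(x)<\infty$.

\subsection{The Newton step}

Let $\ell_x(h)=\ve{\nabla f(x)}{h}+\psi(x+h)-\psi(x)$. The proximal Newton step on a block $S$ is
\[
N_S(x):=x+\argmin_{\supp h\subseteq S}\Big\{\ell_x(h)+\tfrac12\|h\|_\bM^2\Big\}.
\]
Algorithm 1 of \cite{SDNA} iterates this step with i.i.d.\ blocks. A method has {\em rate} $\rho$ if each iteration $x\mapsto x^+$ satisfies $\E[\Delta(x^+)]\le(1-\rho)\Delta(x)$. For $\psi=0$, the rate established in \cite{SDNA} is
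\[
\sigma_1=\nu_n\big(\bG^{1/2}\,\E[\bM_S^{-1}]\,\bG^{1/2}\big).
\]
All our positive results compare $N_S(x)$ with a step whose coordinates are damped by random weights.

\begin{lemma}\label{lem:weights}
Let $\psi(x),\psi(x+h)<\infty$. Let $t\in[0,1]^n$ be random with $\E[t_i]=p$ for all $i$, and let $S\supseteq\supp t$. Then
\begin{align}
\E[\psi(x+t\circ h)]&\le(1-p)\psi(x)+p\psi(x+h),\label{eq:psi}\\
\E[F(N_S(x))]&\le F(x)+p\,\ell_x(h)+\tfrac12\E\|t\circ h\|_\bM^2.\label{eq:step}
\end{align}
Moreover, for $\delta=x^*-x$ and $s\in[0,1]$,
\begin{equation}\label{eq:segment}
\ell_x(s\delta)\le-s\Delta(x)-\tfrac s2\|\delta\|_\bG^2 .
\end{equation}
\end{lemma}
\begin{proof}
Convexity gives $\psi_i(x_i+t_ih_i)\le(1-t_i)\psi_i(x_i)+t_i\psi_i(x_i+h_i)$, and \eqref{eq:psi} follows. Since $t\circ h$ is supported on $S$, we have $F(N_S(x))\le F(x)+\ell_x(t\circ h)+\frac12\|t\circ h\|_\bM^2$. Taking expectations gives \eqref{eq:step}. Finally, $\ell_x(s\delta)\le s\ell_x(\delta)$ by convexity, and Assumption~\ref{ass:f} gives \eqref{eq:segment}.
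\end{proof}

In the theory of Schwarz methods such weights form a stable decomposition \cite{TX,Park,JPX}; see \cite{SSC} for recent sharp estimates in the successive case. The proof in \cite{SDNA} takes $t$ to be constant on $S$. For one class of Hessians a better choice loses nothing.

\begin{theorem}\label{thm:mmatrix}
Suppose that $\bG=\bM$ and $\bM_{ij}\le0$ for $i\ne j$. Then for every fixed sampling and every $\psi$, the iteration $x\mapsto N_S(x)$ has rate $\sigma_1$.
\end{theorem}
\begin{proof}
Here $f$ is quadratic. The problem and the step split over the irreducible components of $\bM$, so assume $\bM$ is irreducible. By standard properties of M-matrices, $\bM^{-1}>0$ and $\bM_S^{-1}\ge0$ entrywise. Let $\bP_S=\bM_S^{-1}\bM$. The matrix $\bI-\bP_S$ is entrywise nonnegative, since its only nonzero blocks are the identity on $S^c$ and $-(\bM_{SS})^{-1}\bM_{SS^c}$.

The mean $\bN=\E[\bI-\bP_S]$ has spectral radius $1-\sigma_1$ and satisfies $\bN^\top\bM=\bM\bN$. Let $y\ge0$ be a Perron vector of $\bN^\top$, and put $u=\bM^{-1}y>0$. Then $\E[\bP_Su]=\sigma_1u$. Define $t$ by $t\circ u=\bP_Su=\bM_S^{-1}y$. As $0\le\bP_Su\le u$, we have $t\in[0,1]^n$, $\supp t\subseteq S$ and $\E[t_i]=\sigma_1$.

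Let $\bZ=\sigma_1\bM-\E[\bD(t)\bM\bD(t)]$. Its off-diagonal entries $\bM_{ij}(\sigma_1-\E[t_it_j])$ are nonpositive. Since $\bM\bP_Su$ agrees with $y$ on $S$, we also have $\bZ u=\sigma_1y-\E[t\circ y]=0$. Hence
\[
\delta^\top\bZ\delta=\sum_{i<j}(-\bZ_{ij})u_iu_j(\delta_i/u_i-\delta_j/u_j)^2\ge0,
\]
that is, $\E\|t\circ\delta\|_\bM^2\le\sigma_1\|\delta\|_\bM^2$. Now apply \eqref{eq:step} with $h=\delta$ and \eqref{eq:segment} with $s=1$.
\end{proof}

\subsection{Example}

Fix integers $c\ge2$ and $2\le q\le m$, and let $\mu>0$. Put $n=cm$, $\tau=cq$ and $p=\tau/n$. Split $[n]$ into $c$ classes of size $m$, let $s_a(x)$ be the sum of $x$ over class $a$, and define $\bM=\bG$ by
\[
\|x\|_\bM^2=\mu\|x\|^2+\sum_{a=1}^cs_a(x)^2-\frac1c\Big(\sum_{a=1}^cs_a(x)\Big)^2 .
\]
This is $\mu\bI$ plus a positive semidefinite matrix of rank $c-1$.

\begin{theorem}\label{thm:fail}
(i) Drawing $q$ coordinates uniformly from each class gives $\sigma_1\ge p/2$.

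(ii) For every fixed sampling with $|S|\le\tau$ there are $b$ and $x^0\neq x^*$ such that, for $F(x)=\frac12\|x\|_\bM^2-\ve bx+\|x\|_1$, the iterates $x^{j+1}=N_{S_j}(x^j)$ satisfy
\[
\E[\Delta(x^j)]\ge(1-\rho)^{2j}\Delta(x^0)\quad\text{for all }j,\qquad\text{where }\rho\le\min\{1,\;2\mu p+(2ep)^{c/2}\}.
\]
\end{theorem}

Take $\mu\le1$, $p\le1/11$ and $c\ge2\log_2(1/(\mu p))$. Then $\rho\le3\mu p$. To halve the error, the smooth method needs $O(1)$ passes and {\bf the proximal method needs $\Omega(1/\mu)$ passes}. Serial coordinate descent needs only $O(1/\mu)$ passes. For uniformly random blocks of size $\tau$ one has $\sigma_1^{prox}\ge\mu p/2$, so the analysis of \cite{SDNA} is sharp here up to a constant.

\subsection{Proof of Theorem~\ref{thm:fail}}

(i) Write $x=\bar x+\tilde x$, where $\bar x$ is constant on classes and $\tilde x$ has zero class sums. Let $\Pi_S$ be the orthogonal projector onto the vectors supported on $S$ with zero class sums. By symmetry and a comparison of traces, $\E[\Pi_S]\tilde x=\frac{q-1}{m-1}\tilde x$. Put
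\[
h=\tfrac mq\,\bar x_S+\tfrac{m-1}{q-1}\,\Pi_S\tilde x .
\]
This vector is supported on $S$, has mean $x$, and has the same class sums as $x$. Also $\E\|h\|^2=\frac mq\|\bar x\|^2+\frac{m-1}{q-1}\|\tilde x\|^2\le\frac2p\|x\|^2$. Therefore $\E\|h\|_\bM^2\le\frac2p\|x\|_\bM^2$. Since $\bP_S=\bM_S^{-1}\bM$ is the $\bM$-orthogonal projector onto the vectors supported on $S$,
\[
\|x\|_\bM^2=\E\ve{\bP_Sx}{\bM h}\le\big(\E\|\bP_Sx\|_\bM^2\big)^{1/2}(2/p)^{1/2}\|x\|_\bM .
\]
As $\sigma_1=\min_{x\ne0}\E\|\bP_Sx\|_\bM^2/\|x\|_\bM^2$, the claim follows.

(ii) Let $T$ contain one coordinate from each class, and let $s=|S\cap T|$. Then $\bM_{TT}=(1+\mu)\bI-\frac1c\mathbf 1\mathbf 1^\top$. On vectors supported on $T$, the map $\bar\bP=\E[\bM_{S\cap T}^{-1}]\bM$ is self-adjoint in the $\bM$ inner product. Let $\rho\in[0,1]$ be its smallest eigenvalue. The Rayleigh quotient at $\mathbf 1_T$ gives
\[
\rho\le\E\Big[\frac{\mu s/c}{1+\mu-s/c}\Big]\le\frac{2\mu}{c}\E[s]+\mathbb P(s>c/2).
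\]
If $T$ is uniformly random and $S$ is fixed, $s$ is a sum of independent indicators with mean at most $cp$. By Chernoff's bound, the right side averages over $T$ to at most $2\mu p+(2ep)^{c/2}$. Fix a $T$ that does no worse than the average.

Set $b=\bM\mathbf 1_T+\mathbf 1_T$, so that $x^*=\mathbf 1_T$. Let $y$ be supported on $T$, with $\|y\|_\bM$ small. Then $\Delta(x^*+y)=\frac12\|y\|_\bM^2$. We claim that $N_S(x^*+y)=x^*+y'$, where $y'=y-\bM_{S\cap T}^{-1}\bM y$. Indeed, $\|y'\|_\bM\le\|y\|_\bM$, so $x^*+y'$ is positive on $T$. The gradient $\bM y'-\mathbf 1_T$ equals $-1$ on $S\cap T$ and lies in $[-1,1]$ on $S\setminus T$. These are the optimality conditions on $S$.

Start from $x^0=x^*+y$, where $y$ is a small eigenvector of $\bar\bP$ for $\rho$. Then $\E[x^j-x^*]=(1-\rho)^jy$, and Jensen's inequality completes the proof. \qed

\section{Minimization with a Balanced Sampling}

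In the example, progress requires a particular group of coordinates to move together, and this group depends on the problem. We now let the block depend on the current point.

Fix $p\in(0,1]$ and a splitting
\begin{equation}\label{eq:split}
\bM=\bB\bB^\top+\bR,\qquad\bB\in\R^{n\times r},\qquad0\preceq\bR\preceq\bD(v),\qquad v>0 .
\end{equation}
Define
\begin{equation}\label{eq:params}
\bH:=\bB\bB^\top+2\bD(v),\qquad
\tau:=pn+2\sum_{i=1}^n\frac{\bR_{ii}}{v_i}+2r+1,
\end{equation}
and let $\sigma_\bH$ be the largest number with $\sigma_\bH\bH\preceq\bG$.

\subsection{New algorithm}

\begin{lemma}[Balanced weights]\label{lem:bal}
For every $h\in\R^n$ one can draw a vector $t$ such that, almost surely, $|\supp t|\le\tau$ and $\bB^\top(t\circ h)=p\,\bB^\top h$, and such that
\begin{align}
&t\in[0,1]^n\text{ and }\E[t_i]=p\text{ for all }i,\tag{W1}\label{W1}\\
&\E\|t\circ h\|_\bM^2\le p^2\|h\|_\bH^2,\tag{W2}\label{W2}\\
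&\E\|t\circ h\|_\bH^2\le p\|h\|_\bH^2.\tag{W3}\label{W3}
\end{align}
\end{lemma}
\begin{proof}
Put $\pi_i=\min\{1,\max\{p,2\bR_{ii}/v_i\}\}$, $g_i=h_i/\pi_i$ and $\bQ=\bD(g)\bR\bD(g)$. We run a martingale $\xi$ in $[0,1]^n$, starting from $\xi=\pi$.

Suppose $\xi$ has at least $2r+2$ entries in $(0,1)$, and let $J$ index $2r+2$ of them. The space
\[
L=\Big\{u:\ \supp u\subseteq J,\ \ \bB^\top(u\circ g)=0,\ \ \textstyle\sum_iu_i=0\Big\}
\]
has dimension at least $r+1$. It contains a vector $u\ne0$ with
\begin{equation}\label{eq:iso}
\|u\|_\bQ^2\le2\sum_i\bQ_{ii}u_i^2 .
\end{equation}
To see this, suppose first that the right side vanishes at some nonzero $u\in L$. Then $\bQ u=0$ and we are done. Otherwise, take a basis of $L$ that is orthonormal for the form $\sum_i\bQ_{ii}u_i^2$. Rescale $\bQ_{JJ}$ so that its nonzero diagonal entries equal one. The sum of $\|u\|_\bQ^2$ over the basis is at most the trace of the rescaled matrix, hence at most $|J|\le2\dim L$. So one basis vector satisfies \eqref{eq:iso}.

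The line $\xi+\R u$ meets the cube in a segment that has $\xi$ in its interior. Move to one of the two endpoints, with probabilities that make the mean displacement zero. This sends another entry to $0$ or $1$, where it stays. After at most $n$ steps, at most $2r+1$ entries are fractional. We then stop and put $t_i=p\xi_i/\pi_i$.

Property \eqref{W1} holds because $\E[\xi]=\pi$ and $\pi_i\ge p$. The walk preserves $\sum_i\xi_i$, so $|\supp t|\le\sum_i\pi_i+2r+1\le\tau$. It also preserves $\bB^\top(\xi\circ g)$, so $\bB^\top(t\circ h)=p\bB^\top h$. Martingale increments are orthogonal, and each one satisfies \eqref{eq:iso}. Therefore
\[
\E\|\xi-\pi\|_\bQ^2\le2\sum_i\bQ_{ii}\operatorname{Var}(\xi_i)\le2\sum_ih_i^2\,\bR_{ii}\frac{1-\pi_i}{\pi_i}\le\|h\|_v^2 .
\]
It follows that
\[
\E\|t\circ h\|_\bM^2=p^2\big(\|\bB^\top h\|^2+\|h\|_\bR^2+\E\|\xi-\pi\|_\bQ^2\big)\le p^2\|h\|_\bH^2 .
\]
Finally, $\E[t_i^2]\le p$ gives $\E\|t\circ h\|_\bH^2\le p^2\|\bB^\top h\|^2+2p\|h\|_v^2\le p\|h\|_\bH^2$.
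\end{proof}

\begin{algorithm}[ht]
\caption{Balanced stochastic Newton method}\label{alg:bal}
\begin{algorithmic}[1]
\STATE {\bf Parameters:} splitting \eqref{eq:split}, $p\in(0,1]$, initial point $x^0$
\FOR{$j=0,1,2,\dots$}
\STATE Predict: $h=\argmin_{u}\{\ell_{x^j}(u)+\frac p2\|u\|_\bH^2\}$
\STATE Balance: draw $t$ from Lemma~\ref{lem:bal} and set $S=\supp t$
\STATE Update: $x^{j+1}=N_S(x^j)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The prediction does not involve $\bR$. It separates into scalar problems once the $r$ multipliers of $\bB^\top u$ are known, so it is a convex problem in $r$ unknowns. We account for the cost of such problems in Section~\ref{sec:time}.

\begin{theorem}\label{thm:rate}
Algorithm~\ref{alg:bal} uses blocks of size at most $\tau$ and has rate $\rho:=\min\{p,\sigma_\bH\}$.
\end{theorem}
\begin{proof}
Let $\delta=x^*-x$ and $s=\rho/p\le1$. We use \eqref{eq:step} and \eqref{W2}, then compare $h$ with $s\delta$ and apply \eqref{eq:segment}:
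\[
\E[F(x^+)]-F(x)\le p\Big(\ell_x(h)+\frac p2\|h\|_\bH^2\Big)
\le-\rho\Delta(x)-\frac\rho2\Big(\|\delta\|_\bG^2-\rho\|\delta\|_\bH^2\Big)\le-\rho\Delta(x).\qedhere
\]
\end{proof}

\subsection{Comparison with the rates for smooth problems}

Let $\Lambda\succ0$ be diagonal. {\em Volume sampling} draws $S$ with probability proportional to $\det\bM_{SS}/\det\Lambda_{SS}$. It satisfies $\E[\bM_S^{-1}]=(\bM+\Lambda)^{-1}$; this is proved in \cite{MDK} for scalar $\Lambda$, and the general case follows by rescaling. Its expected size, and its rate $\sigma_1$ when $\psi=0$, are
\[
d=\tr\big(\bM(\bM+\Lambda)^{-1}\big),\qquad
\sigma_{vol}=\nu_n\big(\bG^{1/2}(\bM+\Lambda)^{-1}\bG^{1/2}\big).
\]

\begin{theorem}[Main result]\label{thm:main}
The parameters of Algorithm~\ref{alg:bal} can be chosen, independently of $\psi$, to give either of the following.

(i) For any diagonal $\Lambda\succ0$: $p=d/n$, block size at most $7d+1$, and rate $\rho\ge\sigma_{vol}$.

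(ii) If $\bG=\bM$, for any integer $1\le k\le n/2$: $p=k/n$, block size at most $7k+1$, and rate $\rho\ge k/(3n\kappa_k)$.
\end{theorem}
\begin{proof}
(i) Write $\Lambda^{-1/2}\bM\Lambda^{-1/2}=\sum_j\mu_ju_ju_j^\top$ with orthonormal $u_j$, so that $d=\sum_j\mu_j/(1+\mu_j)$. Take
\[
\bB\bB^\top=\Lambda^{1/2}\sum_{\mu_j>1/2}\mu_ju_ju_j^\top\,\Lambda^{1/2},\qquad\bD(v)=\Lambda/2 .
\]
Then \eqref{eq:split} holds, and
\[
2r+2\sum_i\frac{\bR_{ii}}{v_i}=\sum_{\mu_j>1/2}2+\sum_{\mu_j\le1/2}4\mu_j\le6\sum_j\frac{\mu_j}{1+\mu_j}=6d .
\]
Hence $\tau\le7d+1$. From $\bH\preceq\bM+\Lambda$ we get $\sigma_\bH\ge\sigma_{vol}$. From $\bG\preceq\bM$ we get $\sigma_{vol}\le\min_j\mu_j/(1+\mu_j)\le d/n=p$.

(ii) Let $\bB\bB^\top$ be the best approximation of $\bM$ of rank $2k$, and let every $v_i$ equal $\bar v:=\frac1k\sum_{j>k}\nu_j$. Then $\bR\preceq\bar v\bI$ and $\tr\bR\le k\bar v$, so $\tau\le7k+1$. Moreover, $\bH\preceq\bM+2\bar v\bI\preceq(1+2n\kappa_k/k)\bM$. Since $\kappa_k\ge1/2\ge k/n$, both $1/\sigma_\bH$ and $1/p$ are at most $3n\kappa_k/k$.
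\end{proof}

Thus {\bf $O(\kappa_k\log(1/\epsilon))$ passes suffice for every separable convex term}. In the example of Theorem~\ref{thm:fail} we have $\kappa_c\le1$, so the $\Omega(1/\mu)$ passes drop to $O(1)$. No other selection rule can guarantee much more per step.

\begin{proposition}\label{prop:opt}
There is an absolute constant $C$ with the following property. For any $\nu_1\ge\dots\ge\nu_n>0$ and any positive integers $\tau,k$ with $C\tau\log n\le k\le n/2$, there are a matrix $\bM$ with this spectrum and a point $x\neq0$ such that no step on at most $\tau$ coordinates reduces $\frac12\|x\|_\bM^2$ by more than the fraction $C\tau\log n/(n\kappa_k)$.
\end{proposition}
\begin{proof}
Choose the eigenvectors from the Haar measure. Let $\bM'\preceq\bM$ have the eigenvalues $\nu_j'=\min\{\nu_j,\nu_k\}$, and let $a=\tr\bM'/n\ge\nu_n\kappa_k$. For a fixed unit vector $u$, the variable $\|u\|_{\bM'}^2$ is distributed as $\sum_j\nu_j'g_j^2/\sum_jg_j^2$ with standard Gaussian $g_j$. As $\tr\bM'\ge k\|\bM'\|$, Bernstein's inequality puts it within $a/4$ of $a$, except with probability $4e^{-\Omega(k)}$.

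Take a union bound over $\frac14$-nets, of size $9^\tau$, for all blocks of size $\tau$. With probability at least $3/4$, every such block has $\bM_{SS}\succeq\frac a2\bI$. With probability at least $3/4$, the unit eigenvector $x$ for $\nu_n$ has $\|x\|_\infty^2=O(\log n/n)$. When both events hold, the best step on $S$ gains the fraction $\nu_nx^\top\bM_S^{-1}x\le2\|x_S\|^2/\kappa_k=O(\tau\log n/(n\kappa_k))$.
\end{proof}

\subsection{Acceleration}

Property \eqref{W3} lets the nonseparable norm $\|\cdot\|_\bH$ play the role of the diagonal norm in the APPROX scheme of Fercoq and Richt\'arik \cite{APPROX}. This gives Algorithm~\ref{alg:acc}.

\begin{algorithm}[ht]
\caption{Accelerated balanced method}\label{alg:acc}
\begin{algorithmic}[1]
\STATE {\bf Parameters:} $\bH$, $p$, initial point $x^0=z^0$; put $\theta_j=2/(j+2/p)$
\FOR{$j=0,1,2,\dots$}
\STATE $y=(1-\theta_j)x^j+\theta_jz^j$
\STATE Predict: $h=\argmin_u\{\ve{\nabla f(y)}{u}+\frac{\theta_j}2\|u\|_\bH^2+\psi(z^j+u)\}$
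\STATE Balance: draw $t$ satisfying \eqref{W1}--\eqref{W3}
\STATE Update: $z^{j+1}=z^j+t\circ h$ and $x^{j+1}=y+(\theta_j/p)\,t\circ h$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:acc}
For every $N\ge1$, Algorithm~\ref{alg:acc} satisfies
\[
\E[\Delta(x^N)]\le\frac{4}{p^2N^2}\Big(\Delta(x^0)+\frac p2\|x^0-x^*\|_\bH^2\Big).
\]
If $\rho=\min\{p,\sigma_\bH\}>0$ and the method is restarted every $\lceil4/\sqrt{p\rho}\,\rceil$ iterations, then each run halves the expected error.
\end{theorem}

The proof is in the appendix. With the parameters of Theorem~\ref{thm:main}(ii), {\bf the number of passes becomes $O(\sqrt{\kappa_k}\log(1/\epsilon))$}.

\subsection{Linear constraints}

Suppose $\psi(x)$ is replaced by $\psi(x)+\Phi(\bC^\top x)$, where $\bC\in\R^{n\times r'}$ and $\Phi$ is proper, closed and convex. For instance, $\Phi$ may encode $r'$ linear constraints. Apply Lemma~\ref{lem:bal} with the columns of $\bC$ added to the balancing equations. Then $\bC^\top(x+t\circ h)=\bC^\top(x+ph)$, so \eqref{eq:psi} still holds. This is the only place where the proofs use separability. Hence Theorems~\ref{thm:rate}--\ref{thm:acc} remain true with $2r'$ added to the block size, whatever the conditioning of $\bC$.

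\section{Empirical Risk Minimization}

Let $a_1,\dots,a_n$ be examples in a Hilbert space, with kernel matrix $\bK_{ij}=\ve{a_i}{a_j}$. Let each loss $\phi_i$ be convex and $1/\gamma$-smooth. The primal and dual objectives are
\[
P(w)=\frac1n\sum_{i=1}^n\phi_i(\ve{a_i}{w})+\frac\lambda2\|w\|^2,\qquad
D(\alpha)=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)-\frac{\|\alpha\|_\bK^2}{2\lambda n^2}.
\]

\subsection{Balanced SDNA}

The function $-nD$ has the form \eqref{eq:problem}, with
\[
f(\alpha)=\tfrac12\|\alpha\|_\bM^2,\qquad\bM=\bG=\tfrac1{\lambda n}\bK+\gamma\bI,\qquad\psi_i(s)=\phi_i^*(-s)-\tfrac\gamma2s^2 .
\]
Here $N_S$ is exactly the SDNA update. We call Algorithm~\ref{alg:bal}, with the parameters of Theorem~\ref{thm:main}(ii), {\em balanced SDNA}. Its primal iterates are $w^j=\frac1{\lambda n}\sum_i\alpha_i^ja_i$.

\begin{theorem}[Complexity of balanced SDNA]\label{thm:erm}
Let $1\le k\le n/2$ and $\bar\kappa_k=1+\frac1{\lambda\gamma n^2}\sum_{j>k}\nu_j(\bK)$. With minibatches of size at most $7k+1$,
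\[
\E[P(w^j)-D(\alpha^j)]\le\Big(1+\frac{\nu_1(\bK)}{\lambda\gamma n}\Big)\Big(1-\frac k{3n\bar\kappa_k}\Big)^j\big(D(\alpha^*)-D(\alpha^0)\big).
\]
\end{theorem}
\begin{proof}
Since $\nu_n\ge\gamma$, we have $\kappa_k\le\bar\kappa_k$, and Theorem~\ref{thm:main}(ii) bounds the dual error. Lemma 5 of \cite{SDNA}, applied with the full block $[n]$, states that the duality gap at any $\alpha$ is at most $1+\nu_1(\bK)/(\lambda\gamma n)$ times the dual error.
\end{proof}

\subsection{Complexity analysis}\label{sec:time}

We now count arithmetic operations on real numbers, including those spent on the splitting, the predictions and the balancing.

\begin{theorem}[Running time]\label{thm:time}
Let $f(x)=\frac12\|x\|_\bM^2$, where $\bM$ is given explicitly and $W^{-1}\bI\preceq\bM\preceq W\bI$. Suppose each $\psi_i$ is finite exactly on a given closed interval in $[-W,W]$, can be evaluated at unit cost, and satisfies $|\psi_i(s)-\psi_i(s')|\le W|s-s'|^{1/2}$ on that interval. Given $1\le k\le n/2$, $\kappa_k$ and $\epsilon\in(0,1)$, one can find $x$ with $\Delta(x)\le\epsilon$, with probability at least $2/3$, in
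\[
\tO\big((n^2+nk^{3/2})\sqrt{\kappa_k}+nk^2\big)
\]
operations. Here $\tO$ hides powers of $\log(nW/\epsilon)$, and any upper bound may be used in place of $\kappa_k$.
\end{theorem}

The proof is in the appendix. The hypothesis on $\psi_i$ covers linear terms, boxes and $\ell_1$ penalties, once the variables are confined to a box that contains the solution. It also covers the duals of the logistic and smoothed hinge losses.

\subsection{Balanced SDNA vs other methods}

For general losses, the bound of \cite{SDNA} is at least of order $\bar\kappa_0$ passes, for every minibatch size. Theorem~\ref{thm:erm} replaces $\bar\kappa_0$ by $\bar\kappa_k$. If $\nu_j(\bK)\asymp nj^{-\beta}$ with $\beta>1$, then $\bar\kappa_k=1+O(k^{1-\beta}/(\lambda\gamma n))$. So {\bf the bound on the number of passes falls polynomially with the minibatch size, for every smooth convex loss}.

For $k\le n^{2/3}$, Theorem~\ref{thm:time} gives $\tO(n^2\sqrt{\kappa_k}+nk^2)$. This has the same form as the bound for linear systems in \cite{DNRY}. On a matrix with constant diagonal, accelerated coordinate descent \cite{APCG} costs $\tO(n^2\sqrt{\kappa_0})$. Accelerated proximal gradient with a rank-$k$ preconditioner costs $\tO(n^2\sqrt{\nu_{k+1}/\nu_n})$, even if the preconditioner and its proximal steps are free. For example, suppose $\sqrt n$ very large eigenvalues are followed by a tail $\nu_j\asymp n/j$. With $k=\sqrt n$ our bound is $\tO(n^2)$, nearly linear in the input size. The preconditioned bound at the same rank is $\tO(n^{9/4})$, and it reaches $\tO(n^2)$ only at nearly full rank.

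Two limitations remain. First, the selection rule reads the whole gradient. When columns of $\bM$ are available, as in kernel methods, maintaining it costs $O(n\tau)$ per iteration, the same as computing a block gradient. For a linear model with few features it costs more than an SDNA step. Second, for linear systems the dependence on $k$ has been refined further \cite{DMY,DS}, and we do not match those refinements.

\section*{APPENDIX: Proof of Theorem~\ref{thm:acc}}

We follow the argument of \cite{APPROX}, using only \eqref{W1}--\eqref{W3}. The iterates satisfy
\[
x^{j+1}=(1-\theta_j)x^j+\theta_jz^j+\tfrac{\theta_j}p(z^{j+1}-z^j).
\]
Define numbers $\hat\psi_j$ by the same recursion:
\[
\hat\psi_0=\psi(x^0),\qquad\hat\psi_{j+1}=(1-\theta_j)\hat\psi_j+\theta_j\psi(z^j)+\tfrac{\theta_j}p\big(\psi(z^{j+1})-\psi(z^j)\big).
\]
By induction, $x^j$ is a convex combination of $z^0,\dots,z^j$. Indeed, $x^1=z^1$. For $j\ge1$ the only coefficient in doubt is that of $z^j$ in $x^{j+1}$, namely $[(1-\theta_j)\theta_{j-1}-(1-p)\theta_j]/p$. It is nonnegative because $\theta_j\le\theta_{j-1}\le p$. The number $\hat\psi_j$ is the same combination of $\psi(z^0),\dots,\psi(z^j)$. Hence
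\[
e_j:=f(x^j)+\hat\psi_j-F(x^*)\ge\Delta(x^j)\ge0 .
\]

Fix $j$, write $\theta=\theta_j$ and $a=z^j-x^*$, and let $\E_j$ be the expectation over $t$. By \eqref{W1}, \eqref{W2} and \eqref{eq:psi},
\[
\E_j[f(x^{j+1})+\hat\psi_{j+1}]\le f(y)+(1-\theta)\hat\psi_j+\theta\,m(h),
\]
where $m$ is the objective of the prediction step. It is $\theta$-strongly convex in $\|\cdot\|_\bH$, so comparing its minimizer $h$ with $-a$ gives
\begin{equation}\label{eq:three}
m(h)\le\ve{\nabla f(y)}{x^*-z^j}+\psi(x^*)+\tfrac\theta2\big(\|a\|_\bH^2-\|a+h\|_\bH^2\big).
\end{equation}
By \eqref{W1} and \eqref{W3},
\[
\E_j\|z^{j+1}-x^*\|_\bH^2\le\|a\|_\bH^2+2p\ve{a}{\bH h}+p\|h\|_\bH^2=(1-p)\|a\|_\bH^2+p\|a+h\|_\bH^2 .
\]
Also $\theta(x^*-z^j)=(1-\theta)x^j+\theta x^*-y$, so convexity gives
\[
f(y)+\theta\ve{\nabla f(y)}{x^*-z^j}\le(1-\theta)f(x^j)+\theta f(x^*).
\]
Combining the last four displays,
\[
\E_j\Big[\frac{e_{j+1}}{\theta_j^2}+\frac{\|z^{j+1}-x^*\|_\bH^2}{2p}\Big]\le\frac{1-\theta_j}{\theta_j^2}\,e_j+\frac{\|z^j-x^*\|_\bH^2}{2p}.
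\]
Since $(1-\theta_j)/\theta_j^2\le1/\theta_{j-1}^2$, this telescopes. The first claim follows from $\theta_0=p$ and $\theta_{N-1}\le2/N$.

For the second claim, $\frac\rho2\|x^0-x^*\|_\bH^2\le\frac12\|x^0-x^*\|_\bG^2\le\Delta(x^0)$. As $\rho\le p$, we get $\E[\Delta(x^N)]\le8\Delta(x^0)/(p\rho N^2)$. \qed

\section*{APPENDIX: Proof of Theorem~\ref{thm:time}}

Throughout, ``poly'' denotes a quantity bounded by a fixed power of $nW$. We use three published results.

\begin{enumerate}
\item[(F1)] \cite{MM} With probability at least $0.99$, in $\tO(nk^2)$ operations, one can find $\bB$ with $r=\tO(k)$ columns such that $0\preceq\bM-\bB\bB^\top\preceq\bar v\bI$, where $\bar v=\frac1k\sum_{j>k}\nu_j$.
\item[(F2)] \cite{vdB} Consider a feasible linear program with $m$ variables, all confined to the same bounded interval, with $r$ equations, and with data bounded by $U$. In $\tO((mr+r^{5/2})\log(U/\zeta))$ operations one can find, with high probability, a point of the box that violates each equation by at most $\zeta$ and whose cost exceeds the optimum by at most $\zeta$.
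\item[(F3)] \cite{Woodruff} For $\bY\in\R^{r\times m}$, a subspace embedding and fast matrix multiplication give a matrix $\bN$ with $\frac12\bY\bY^\top\preceq\bN\preceq2\bY\bY^\top$, together with $\bN^+$, in $\tO(mr+r^{5/2})$ operations. The dependence on the failure probability is polylogarithmic.
\end{enumerate}

Let $\bP$ be the orthogonal projector onto $\ker\bY$. By (F3), the map $\tilde\bP=(\bI-\frac12\bY^\top\bN^+\bY)^s$ satisfies $\|\tilde\bP-\bP\|\le(3/4)^s$, and it can be applied to a vector in $O(s(mr+r^2))$ operations.

We analyze an idealized run in which a failed call to (F2) or (F3) is replaced by an exact answer. The real run agrees with it with probability at least $0.99$ once the failure probabilities are small enough. For (F2) this is arranged by repeating the call and keeping the best output that passes the feasibility test.

\subsection*{Fast balancing}

\begin{lemma}\label{lem:fast}
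Let $\bV\in\R^{r\times n}$, $\pi\in(0,1]^n$ and $0<\eta\le1/(8n)$. There is an explicit $L=O(\log^2(1/\eta))$ for which one can draw $\xi\in[0,1]^n$ with
\[
\E[\xi]=\pi,\qquad\operatorname{Cov}(\xi)\preceq L\,\bD(\pi),\qquad\E\|\bV(\xi-\pi)\|^2\le L\eta\|\bV\|_F^2,
\]
and $\E|\supp\xi|\le2\sum_i\pi_i+e(r+2)$. The cost is $\tO(nr+r^{5/2})$, up to powers of $\log(1/\eta)$.
\end{lemma}
\begin{proof}
Put $a=1/\ln(1/\eta)\le1/2$, $\beta^2=a/64$ and $c=a\beta^2/(9e)$. Start from $\xi=\pi$, and call $i$ {\em active} if $\eta<\xi_i<1/2$. Repeat the following step $N=\lceil c^{-1}\ln n\rceil$ times.

Let $J$ be the active set, and let $\bP$ be the orthogonal projector in $\R^J$ onto $\{u:\bV(\xi\circ u)=0\}$. Construct $\tilde\bP$ with $\|\tilde\bP-\bP\|\le\eta$. Draw independent uniform signs $g$ and put $u=\beta\tilde\bP g$. If $\|u\|_\infty>1/2$, replace $u$ by $0$. Then set $\xi\leftarrow\xi+\xi\circ u$.

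After the last step, replace each $\xi_i\le\eta$ by an independent Bernoulli variable of mean $\xi_i$.

{\em Moments.} Each $u$ is symmetric, so $\xi$ is a martingale in $[0,1]^n$. Since $\E[uu^\top]\preceq4\beta^2\bI$, one step adds at most $4\beta^2\bD(\pi)$ to the covariance. The final rounding adds at most $\bD(\pi)$. In one step,
\[
\|\bV(\xi\circ u)\|^2\le\beta^2\|\bV\|^2\|(\tilde\bP-\bP)g\|^2\le\beta^2\eta\|\bV\|_F^2 .
\]
The final rounding adds at most $\eta\|\bV\|_F^2$ to $\E\|\bV(\xi-\pi)\|^2$. Both bounds therefore hold with $L=4\beta^2N+1$.

{\em Support.} The rows of $\tilde\bP$ have norm at most $2$. By Hoeffding's inequality, $u$ is replaced by $0$ with probability at most $2n\eta^2\le\eta$. Hence
\[
\E\|u\|^2\ge\beta^2\big(\|\tilde\bP\|_F^2-4n\eta\big)\ge\beta^2(|J|-r-1).
\]
Let $\Xi=\sum_{i\in J}\xi_i^a$. Each term lies in $[1/e,1]$. For $|s|\le1/2$ we have $(1+s)^a\le1+as-as^2/9$. Inactive coordinates never become active, so one step gives
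\[
\E[\Xi^+]\le\Xi-c(|J|-r-1)\le(1-c)\Xi+c(r+1).
\]
After $N$ steps $\E[\Xi]\le r+2$, and so $\E|J|\le e(r+2)$. Every other nonzero entry of the output is at least $1/2$. The expected number of such entries is at most $2\sum_i\pi_i$.
\end{proof}

\subsection*{Fast prediction}

\begin{lemma}\label{lem:predict}
Let $E(x)=\frac12\|\bC^\top x\|^2+\sum_i\chi_i(x_i)$, where $\bC\in\R^{n\times r}$, $r\le n$ and $\|\bC\|\le\mathrm{poly}$. Let the $\chi_i$ be convex and satisfy the hypotheses placed on $\psi_i$ in Theorem~\ref{thm:time}, with $\mathrm{poly}$ in place of $W$. Then $E$ can be minimized to accuracy $\epsilon'$ in $\tO(nr+r^{5/2})$ operations, up to powers of $\log(1/\epsilon')$.
\end{lemma}
\begin{proof}
At a feasible point $x$, write $E(x+h)-E(x)=\sum_{i=1}^{n+r}\omega_i(u_i)$ with $u=(h,\bC^\top h)$. For $i\le n$,
\[
\omega_i(s)=\chi_i(x_i+s)-\chi_i(x_i)+s(\bC\bC^\top x)_i .
\]
For $i>n$, let $\omega_i(s)=s^2/2$ on a symmetric interval of length poly that contains $[-1,1]$ and all feasible values of $u_i$. Each $\omega_i$ is convex and vanishes at $0$.

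Fix $\zeta\in(0,1)$. Let $\mathcal B_i$ be the set of points $\pm2^j\zeta$, $j\ge0$, in the domain of $\omega_i$. These sets have size at most $q=O(\log(nW/\zeta))$. Consider the linear program in variables $y_{ib}\in[0,1/q]$, $b\in\mathcal B_i$:
\[
\min\sum_{i,b}y_{ib}\,\omega_i(b)\quad\text{subject to}\quad(u_i)_{i>n}=\bC^\top(u_i)_{i\le n},\quad\text{where }u_i:=\sum_bb\,y_{ib}.
\]
It has $r$ equations and $O(nq)$ variables. Since $\sum_by_{ib}\le1$, each $u_i$ lies in the domain of $\omega_i$, and the cost is at least $\sum_i\omega_i(u_i)$.

To bound the optimum, take the displacement $h^*$ from $x$ to a minimizer of $E$, and set its entries of magnitude below $\zeta$ to zero. This changes the objective by at most $\mathrm{poly}\cdot\sqrt\zeta$. Let $u^*=(h^*,\bC^\top h^*)$.

If $|u_i^*|\ge\zeta$, choose $b\in\mathcal B_i$ with $u_i^*/b\in[1,2)$, and put $y_{ib}=u_i^*/(2qb)$. By convexity, this term costs at most $\omega_i(u_i^*)/(2q)$. If $0<|u_i^*|<\zeta$, then $i>n$. Use the same formula with $b=\zeta\operatorname{sign}(u_i^*)$, at cost at most $\zeta^2$. Set all other variables to zero. This point has $u=u^*/(2q)$, so it is feasible. Its cost is at most $-(E(x)-\min E)/(2q)+\mathrm{poly}\cdot\sqrt\zeta$.

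Solve the program by (F2), and put $x^+=x+(u_i)_{i\le n}$. This point is feasible. The error in the equations affects only the quadratic terms, by at most $\mathrm{poly}\cdot\zeta$. Thus
\[
E(x^+)-\min E\le\Big(1-\frac1{2q}\Big)(E(x)-\min E)+\mathrm{poly}\cdot\sqrt\zeta .
\]
Take $\zeta$ to be a sufficiently high power of $\epsilon'/(nW)$, and iterate $O(q\log(nW/\epsilon'))$ times.
\end{proof}

\subsection*{Conclusion of the proof}

{\em The splitting.} Take $\bB$ from (F1), and let $\bR=\bM-\bB\bB^\top$. We may assume $r\le n$. Since $\nu_j(\bR)\le\min\{\bar v,\nu_j\}$, we have $\tr\bR\le2k\bar v$. With probability at least $0.99$, the power method gives in $\tO(n^2)$ operations a number $v$ with
\[
\max\{\|\bR\|,\ \tr\bR/k,\ 1/W\}\le v\le2\bar v .
\]
Here we used $1/W\le\nu_n\le\bar v$. Put $\bH=\bB\bB^\top+3v\bI$ and $p=k/(2n)$. Then $\bH\preceq(1+6n\kappa_k/k)\bM$, so
\[
1/\sqrt{p\rho}=O\big((n/k)\sqrt{\kappa_k}\big).
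\]

{\em The weights.} Choose $\eta=1/\mathrm{poly}$ with $\eta\le1/(8n)$ and $L\eta\le(nW)^{-2}$. Given $h$, put
\[
\pi_i=\min\{1,\max\{2p,L\bR_{ii}/v\}\},\qquad g_i=h_i/\pi_i,\qquad\bV=\bB^\top\bD(g).
\]
Draw $\xi$ from Lemma~\ref{lem:fast} and set $t_i=p\xi_i/\pi_i\le1/2$. Then \eqref{W1} holds. As $\sum_i\pi_i\le(L+1)k$, we have $\E|\supp t|=\tO(k)$.

Since $\|\bV\|_F^2\le Wn^2\|h\|^2$, we get $\E\|\bV(\xi-\pi)\|^2\le v\|h\|^2$. Coordinates with $\pi_i=1$ have zero variance, so
\[
\E\|(\xi-\pi)\circ g\|_\bR^2\le L\sum_{\pi_i<1}h_i^2\bR_{ii}/\pi_i\le v\|h\|^2 .
\]
These two bounds give $\E\|t\circ h\|_\bM^2\le p^2(\|h\|_\bM^2+2v\|h\|^2)\le p^2\|h\|_\bH^2$, which is \eqref{W2}. Using $\E[t_i^2]\le p/2$, we also get \eqref{W3}:
\[
\E\|t\circ h\|_\bH^2\le p^2\|\bB^\top h\|^2+p^2v\|h\|^2+\tfrac32pv\|h\|^2\le p\|h\|_\bH^2 .
\]

{\em The iterations.} Run Algorithm~\ref{alg:acc} with restarts. The initial error is at most poly, so $\tO((n/k)\sqrt{\kappa_k})$ iterations bring the expected error below $\epsilon/20$ if the predictions are exact.

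Compute each prediction to accuracy $\epsilon'$ by Lemma~\ref{lem:predict}. By strong convexity, the computed $h$ is within $\sqrt{2\epsilon'/\theta}$ of the exact one in $\|\cdot\|_\bH$. So \eqref{eq:three} holds with the additive error
\[
\epsilon'+\sqrt{2\theta\epsilon'}\,\|a+h\|_\bH\le\mathrm{poly}\cdot\sqrt{\epsilon'} .
\]
No other step in the proof of Theorem~\ref{thm:acc} uses the optimality of $h$. The number of iterations and all $1/\theta_j$ are polynomial in $nW/\epsilon$. A sufficiently high power $\epsilon'$ of $\epsilon/(nW)$ therefore keeps the final expected error below $\epsilon/10$.

{\em The cost.} We maintain $\bM x^j$ and $\bM z^j$ using the columns of $\bM$ in $\supp t$. One iteration then costs $\tO(nk+k^{5/2})$ in expectation. Multiplying by the number of iterations and adding the cost of the splitting gives the stated bound in expectation. Markov's inequality, applied to the error and to the running time, completes the proof. \qed

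\end{document}
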